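# A Sharp Population Threshold for the Simple Evolution Strategy with Derandomized Sampling Beyond Quasi-Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Simple Evolution Strategy of Decock and Teytaud draws $k$ mutations once and adapts its step-size by counting successes. We determine how large $k$ must be for linear convergence, from a large initial step-size, on all functions with $\|x\|\le f(x)\le K\|x\|$. The dimension $d\ge2$ is fixed and $K\to\infty$. For mutations uniform in the ball, the threshold is $(1+o(1))\,d\,2^dK^{2d}\ln K$. No centrally symmetric density improves this order. In contrast, order $K^d$ is necessary and sufficient for the best deterministic sampling, and order $K^{d-1}\ln K$ for uniform mutations on convex functions.

## 1 Introduction

Proofs of linear convergence for evolution strategies usually rely on regular level sets or on a quadratic model at the optimum [1, 3, 8]. Decock and Teytaud [5] treat non quasi-convex functions with a strategy that reuses the same $k$ mutations at every iteration. They assume that $f$ lies between two multiples of the norm, and that the sample represents every sublevel set well. For quadratic functions, they derive the second assumption from a VC-dimension bound. They point out that the resulting $k$ is very large, propose extensions to richer families of functions, and mention quasi-random mutations as an equivalent option.

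We take this extension to its limit by keeping only the first assumption, with ratio $K$ between the two multiples. From a large initial step-size, the unmodified algorithm still converges linearly if its parameters are large enough. Our main result is a lower bound on these parameters. Table 1 gives the population needed when one sample must serve all functions of the class, as in [5].

| Mutations | Functions | Population needed |
|---|---|---|
| i.i.d., any symmetric density | all | $\Omega(K^{2d}\ln K)$ |
| i.i.d., uniform in the ball | all | $(1+o(1))\,d\,2^dK^{2d}\ln K$ |
| best deterministic choice | all | $\Theta(K^d)$ |
| i.i.d., uniform in the ball | convex | $\Theta(K^{d-1}\ln K)$ |

**Table 1.** Results for fixed $d\ge2$, $K\to\infty$, and a large initial step-size.

Gaussian, Cauchy and uniform samples therefore need at least the square of the population that suffices for a lattice. Below the threshold, some positively homogeneous function, possibly discontinuous, prevents convergence. Smooth homogeneous functions delay progress for arbitrarily long.

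The closest earlier work concerns pattern search. Torczon [12] used lattices to exclude infinite sequences of negligible improvements, and Audet [2] showed by examples that rationality requirements cannot simply be dropped. Those examples use chosen parameters, whereas our bound concerns a typical sample and every choice of thresholds. Huang and Zhang [9] study non-convergence when directions are redrawn at each iteration. The lower bounds of [7] limit the rate of comparison-based algorithms, and not the population needed to converge. To our knowledge, the exponent $2d$ and the sharp threshold are new. The logarithm comes from the largest hole in a random sample, a classical phenomenon [10].

Section 2 sets the framework. Section 3 proves the general lower bound. Section 4 proves the other lines of Table 1, and a lower bound valid in every dimension. Section 5 discusses the scope of the results.

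## 2 The Simple Evolution Strategy

The algorithm of [5] is recalled as Alg. 1. We allow $k_1=0$, and also $k_2>k$, which disables doubling.

**Algorithm 1.** The parameters are $\delta_1,\dots,\delta_k\in\mathbb R^d$ and integers $0\le k_1<k_2$. At iteration $t=1,2,\dots$, the state is $(x,\sigma)=(X_t,\sigma_t)$. Let $n$ be the number of *successes*, i.e. of indices $i$ with $f(x+\sigma\delta_i)<f(x)$.

- If $n\le k_1$, halve $\sigma$.
- If $n\ge k_2$, double $\sigma$.
- Otherwise, replace $x$ by a best offspring $x+\sigma\delta_i$. This is a *win*.

### Conditioning

Let $d\ge2$ and $K\ge2$. We denote by $F_K$ the set of functions $f:\mathbb R^d\to\mathbb R$ such that

$$\|y\|\le f(y)\le K\|y\|\quad\text{for all }y.\tag{1}$$

After rescaling $f$, this is Eq. 1 of [5] with $K=K''/K'$. We call $f$ *homogeneous* if $f(\lambda y)=\lambda f(y)$ for all $\lambda\ge0$.

### Convergence and Failure

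The parameters *work* on a class $F$ if there are $s,C>0$ and $\theta<1$ such that $\|X_t\|\le C\sigma_1\theta^t$ for all $t$, all $f\in F$, and all initial states with $\sigma_1\ge s\|X_1\|$. A restriction on $\sigma_1$ is unavoidable, because Eq. 1 allows local minima.

The parameters *fail* if, for every $s$, there are a homogeneous $f\in F_K$ and an initial state with $\sigma_1\ge s\|X_1\|>0$ such that $f(X_t)\ge f(X_1)/2$ for all $t$.

### Discussion on Definitions

Failure also has a consequence for smooth functions. Write $f(y)=\|y\|\varphi(y/\|y\|)$, with $\varphi$ valued in $[1,K]$. The first $T$ iterations use only finitely many values of $\varphi$. A partition of unity gives a $C^\infty$ function, valued in $[1,K]$, with these same values. Thus, from the same initial state and for every $T$, a homogeneous member of $F_K$ that is $C^\infty$ outside $0$ reproduces the first $T$ iterations.

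Parameters that fail therefore do not work even on this smooth subclass. Its members have star-shaped sublevel sets and no critical point outside $0$.

### Probabilistic Tools

Balls $B(z,r)$ are open. *With high probability* (w.h.p.) means with probability tending to $1$ as $K\to\infty$, uniformly in everything except $d$ and, where it occurs, $\varepsilon$. The *mean* of a set is the expected number of sample points in it. A set of mean $m\le k/2$ is empty with probability $(1-m/k)^k\ge e^{-2m}$.

Counts in disjoint sets are negatively associated [6]. Hence Chernoff bounds apply to the number of empty sets in a disjoint family. Moreover, if each of $M$ disjoint sets is empty with probability at least $\pi_0$, then

$$\Pr(\text{none is empty})\le e^{-M\pi_0}.\tag{2}$$

We also use nets. For $L\ge1\ge\gamma$, a ball of radius $Lr$ has a $\gamma r$-net of at most $(3L/\gamma)^d$ points. Each ball of radius $r$ centered in it lies between $B(z',(1-\gamma)r)$ and $B(z',(1+\gamma)r)$ for some net point $z'$.

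## 3 Mathematical Analysis

**Main Theorem:** *For each $d\ge2$ there is $c>0$ with the following property. Let $\delta_1,\dots,\delta_k$ be i.i.d., with a density invariant under $\delta\mapsto-\delta$. If*

$$k_1\le cK^d\ln K\qquad\text{or}\qquad k\le\tfrac c3K^{2d}\ln K,$$

*then w.h.p. the parameters fail. The density, $k$, $k_1$ and $k_2$ may depend on $K$ in any way.*

**Proof:** We begin with the idea. By Eq. 1, an offspring must succeed in the inner ball $B(0,f(x)/K)$, and it may succeed anywhere in the outer ball $B(0,f(x))$. The volume ratio $K^d$ is paid twice.

First, $f$ can restrict successes to the inner ball, so $k/k_1$ must be of order at least $K^d$. Second, $f$ can offer $k_1+1$ negligible improvements in the outer ball while the inner ball lies in a hole of the sample. This forces $k_1$ to be of order at least $K^d\ln K$.

The difficulty in the second argument is that the offspring move with the parent, so the hole has to be recovered after every win. We will make the parent bounce forever between two holes.

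**Step 1: showing that $k/k_1$ must be large.**

**Lemma 1.** *For any mutations, if $k<(k_1+1)K^d/3$, then the parameters fail.*

*Proof.* Let $x=2^Ue$, where $U$ is uniform in $[0,1)$ and $e$ is an independent uniform unit vector. We count the pairs $(i,j)$, with $j\in\mathbb Z$, such that

$$\|x+2^j\delta_i\|<\|x\|/K.\tag{3}$$

Eq. 3 requires $\delta_i\ne0$, and an angle less than $\arcsin(1/K)$ between $-e$ and $\delta_i$. The sine of the angle has density proportional to $u^{d-2}(1-u^2)^{-1/2}$, whose second factor is increasing. The angular condition therefore has probability at most $K^{1-d}/2$.

Eq. 3 also confines $j-U$ to a fixed interval of length $\log_2\frac{K+1}{K-1}\le6/K$. The expected number of such $j$ equals this length. So the expected number of pairs is at most $3k/K^d<k_1+1$.

We can thus choose $x$, parallel to no nonzero $\delta_i$, with at most $k_1$ pairs. Set $f(y)=\|y\|$ on the ray through $x$, and $f(y)=K\|y\|$ elsewhere. At step-size $2^j$, the successes are given by Eq. 3. Starting from $x$ with any power of two as step-size, the algorithm never moves. □

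**Step 2: turning a bounded walk into an objective function.**

**Lemma 2.** *Assume that the $\delta_i$ are linearly independent over $\mathbb Q$. Let $\sigma>0$ and $p_i=\sigma\delta_i$, and let $i_1,i_2,\dots$ be indices with $i_1\ne i_2$. Suppose that, for every $x_1$ in some nonempty open set, the walk $x_{t+1}=x_t+p_{i_t}$ satisfies:*

- *(a) $1<\|x_t\|<K-1$ for all $t$;*
- *(b) for each $t$, all the points $x_t+p_i$ have norm greater than $1$, and at least $k_1+2$ of them have norm less than $K-1$;*
- *(c) for each $j\ge1$, at most $k_1$ of the points $x_1+2^jp_i$ have norm less than $1$.*

*Then the parameters fail.*

*Proof.* If $k_2=k_1+1$, no win is possible, so assume $k_2\ge k_1+2$.

Let $G$ be the rational span of the $p_i$. For distinct $u,u'\in G$, the vectors $x_1+u$ and $x_1+u'$ are linearly dependent only when $x_1$ lies on a certain line. Since $G$ is countable and $d\ge2$, we can choose $x_1$ so that the points of $x_1+G$ are nonzero and lie on distinct rays.

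Let $M_1=\{x_1\}$. By (a) and (b), we can choose a set $M_{t+1}$ of exactly $k_1+1$ points $x_t+p_i$, of norm less than $K-1$, that includes $x_{t+1}$. Since one point is spare, we can require $x_1+2p_{i_1}\notin M_3$.

Each point of $x_1+G$ has a unique expression $x_1+\sum n_ip_i$, and $\sum n_i=t$ for the points $x_t+p_i$. Hence the sets $M_t$ are disjoint, and $x_t+p_i$ can belong only to $M_{t+1}$. No point $x_1+2^jp_i$ with $j\ge1$ belongs to any of these sets. For $j=1$ this was arranged above. For $j\ge2$ it holds because all points of $M_4,M_5,\dots$ involve both $p_{i_1}$ and $p_{i_2}$.

Put $\ell_t=K-1+1/t$. Define $f(x_t)=\ell_t$, and give the other points of $M_{t+1}$ the value $(\ell_t+\ell_{t+1})/2$. Extend $f$ homogeneously along these rays, and set $f(y)=K\|y\|$ elsewhere. The marked points have norms in $(1,K-1)$ and values in $(K-1,K]$, so $f\in F_K$.

Start from $x_1$ with step-size $2^J\sigma$, for any $J\ge1$. Since $f(x_1)=K$, (c) shows that the step-size is halved until it equals $\sigma$. From then on, (b) shows that the successes at $x_t$ are exactly the points of $M_{t+1}$. So $n=k_1+1$, and the unique best offspring is $x_{t+1}$. The algorithm follows the walk forever, and its values stay above $K-1\ge K/2$. □

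Bounded walks will come from the following standard balancing argument, a weak form of the Steinitz lemma.

**Lemma 3.** *Let $E\subset\mathbb R^d$ be a finite set of vectors of norm at most $h$, with $0\in\operatorname{conv}E$. There is an infinite sequence in $E$ whose partial sums have norm at most $(2d+2)h$. If $0\notin E$, its first two terms differ.*

*Proof.* By Carathéodory's theorem, $0=\sum\lambda_ee$ with at most $d+1$ positive weights summing to $1$. After $t$ choices, let $a_e$ be $t\lambda_e$ minus the number of times $e$ has been chosen. The $a_e$ sum to zero, so we can always choose next a vector with $a_e\ge0$.

All $a_e$ then stay above $-1$, which gives $\sum|a_e|\le2d+2$. The partial sum equals $-\sum a_ee$. If $0\notin E$, all weights are less than $1$, so the first vector chosen is not eligible for the second choice. □

**Step 3: finding mutations that go back and forth.**

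By Lemma 1, we may assume $k\ge(k_1+1)K^d/3$. Under either hypothesis of the theorem, we then have $k_1\le cK^d\ln K$. The constant $c$ will be fixed in Step 4. Put

$$N=\min(k/2,\;4cK^d\ln K),\qquad R=K/4.$$

For large $K$, we have $N\ge K^d/6$ and $N/2\ge k_1+2$. Since the law has a density, we can choose $\sigma$ so that $B(0,R)$ has mean $N$ for the sample $p_i=\sigma\delta_i$. The $p_i$ are almost surely independent over $\mathbb Q$. W.h.p., at least $N/2$ of them lie in $B(0,R)$.

Using a cubic grid, partition $B(0,R)$ into at most $K^d/(24(d+2))$ cells of diameter at most $h$, where $h$ depends only on $d$. Fix a reference point in each cell.

By symmetry, we can write $p_i=s_ip_i'$, where the $p_i'$ have the same law as the $p_i$ and the $s_i$ are independent uniform signs. Condition on the $p_i'$. Inside each cell, arrange them in disjoint groups of $d+2$. At most $N/4$ points are left over, so there are at least $N/(4(d+2))$ groups.

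By Radon's theorem, each group splits into two parts $I,J$ whose convex hulls meet. With probability $2^{-d-2}$, its signs are $+$ on $I$ and $-$ on $J$. These events are independent across groups, so w.h.p. one of them occurs. For that group,

$$0\in\operatorname{conv}\{p_i+p_j:\ i\in I,\ j\in J\},\qquad\|p_i+p_j\|\le h.$$

Apply Lemma 3 to these sums, and perform each sum as two steps, first $p_i$ and then $p_j$. Let $q$ be the reference point of the cell. We obtain a sequence of indices, with $i_1\ne i_2$, whose partial sums all lie within

$$\rho_0=(2d+3)h$$

of $0$ or of $q$.

**Step 4: finding two holes at the right displacement.**

Let $\rho=\rho_0+3$ and $\Gamma=\{y:R/2<\|y\|<R\}$. For a reference point $q$, define

$$V(z)=B(z,\rho)\cup B(z+q,\rho),\qquad W(z)=\bigcup_{j\ge0}\big(-2^{-j}V(z)\big).$$

We claim that w.h.p., for every reference point $q$, there is $z$ such that $V(z)\subset\Gamma$ and $W(z)$ contains no $p_i$.

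Fix $q$. Since $d\ge2$ and $\|q\|\le R$, there is $z_0$ with $\|z_0\|=\|z_0+q\|=3R/4$. The ball $B(z_0,R/8)$ contains a $2\rho$-separated set of at least $(R/(16\rho))^d$ points $z$. For large $K$, all the corresponding $V(z)$ lie in $\Gamma$. By a volume comparison, each meets at most $2\cdot3^d$ others. We can therefore keep $M\ge c_1K^d$ pairwise disjoint ones, where $c_1>0$ depends only on $d$.

The annuli $2^{-j}\Gamma$ are disjoint, so the corresponding $W(z)$ are disjoint subsets of $B(0,R)$. At least half of them have mean at most

$$2N/M\le(8c/c_1)\ln K.$$

Set $c=c_1/16$. Each of these sets is then empty with probability at least $1/K$. By Eq. 2, the probability that none is empty is at most $\exp(-c_1K^{d-1}/2)$. A union bound over at most $K^d$ reference points proves the claim.

**Step 5: concluding.**

Take $q$ and the indices from Step 3, take $z$ from Step 4, and let $x_1\in B(z,1)$. Every $x_t$ lies within $\rho-2$ of $z$ or $z+q$. Hence $x_t\in\Gamma$, which gives (a).

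If $\|x_t+2^jp_i\|\le1$ for some $j\ge0$, then $p_i\in W(z)$, which is impossible. This gives (c) and the first part of (b).

Finally, at least $N/2\ge k_1+2$ mutations have norm less than $R$. They satisfy $\|x_t+p_i\|<2R<K-1$. Lemma 2 applies. □

## 4 Application to Uniform and Lattice Samplings

### 4.1 The Exact Threshold in the Ball

For the sampling used in [5], we can locate the boundary in all three parameters.

**Theorem 2:** *Fix $d\ge2$ and $\varepsilon\in(0,1)$. Let the $\delta_i$ be i.i.d. uniform in $B(0,1)$, and put $\Lambda=dK^d\ln K$.*

*(i) If $k_1\ge(1+\varepsilon)\Lambda$ and $\min(k,k_2)\ge(1+\varepsilon)(2K)^dk_1$, then w.h.p. the parameters work on $F_K$. More precisely, for all $f\in F_K$ and $\sigma_1\ge(k/k_1)^{1/d}\|X_1\|$,*

$$\|X_t\|\le\sigma_1\theta^{t-1},$$

*where $\theta<1$ depends only on $d$ and $\varepsilon$.*

*(ii) If $k_1\le(1-\varepsilon)\Lambda$ or $\min(k,k_2)\le(1-\varepsilon)(2K)^dk_1$, then w.h.p. the parameters fail.*

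*In particular, the threshold for $k$ is $(1+o(1))\,d\,2^dK^{2d}\ln K$.*

**Proof:** Steps 1 and 2 prove (i). Steps 3 and 4 prove (ii).

**Step 1: counting mutations in balls.** Let $Z(z,r)$ be the number of $\delta_i$ in $B(z,r)$. Its expectation is at most $kr^d$, with equality if the ball lies in $B(0,1)$. Define $a,b>0$ by

$$ka^d=(1+\varepsilon/2)\,d\ln K,\qquad kb^d=(1+\varepsilon/2)k_1.$$

Then $(2Kb)^d\le(1+\varepsilon/2)/(1+\varepsilon)$, so $2(K+1)b<1$ for large $K$. Fix $\gamma\in(0,1/4)$ such that

$$(1+\tfrac\varepsilon2)(1-2\gamma)^d\ge1+\tfrac\varepsilon4,\qquad(1+\tfrac\varepsilon2)(1+\gamma)^d\le1+\tfrac{3\varepsilon}4.$$

We show that, w.h.p.,

$$Z(z,(1-\gamma)r)\ge1\quad\text{for }a\le r\le2b,\ \|z\|\le Kr,\tag{4}$$

$$Z(z,Ka)\le k_1\quad\text{for }\|z\|\le Ka,\tag{5}$$

$$Z(z,b)>k_1\quad\text{for }\|z\|\le2Kb,\tag{6}$$

$$Z(z,2Kb)<k_2\quad\text{for }\|z\|\le2Kb.\tag{7}$$

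For Eq. 4, put $r_j=(1+\gamma)^ja$. A net gives $O(K^d)$ balls of radius $(1-2\gamma)r_j$, inside $B(0,1)$, such that every ball of Eq. 4 with $r_j\le r<r_{j+1}$ contains one of them. The probability that Eq. 4 is violated is thus at most

$$\sum_{j\ge0}O(K^d)\,K^{-d(1+\varepsilon/4)(1+\gamma)^{jd}}=O(K^{-d\varepsilon/4}).$$

For Eqs. 5 and 7, nets give $O(1)$ enlarged balls, of mean at most $(1+3\varepsilon/4)\Lambda$ and $(1+3\varepsilon/4)(2K)^dk_1$ respectively. For Eq. 6, they give $O(K^d)$ reduced balls, of mean at least $(1+\varepsilon/4)k_1$. By Chernoff's bound, each of these counts violates its inequality with probability $e^{-\Omega(\Lambda)}$. A union bound concludes.

**Step 2: showing that every win is significant.** For a state $(x,\sigma)$, put $z=-x/\sigma$ and $r=f(x)/(K\sigma)$. Eq. 1 gives

$$\|z\|\le Kr,\qquad Z(z,r)\le n\le Z(z,Kr).$$

Initially $r\le\|X_1\|/\sigma_1\le2b$. As long as $r\le2b$:

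- Doubling is impossible, by Eq. 7.
- Halving implies $r<b$, by Eq. 6.
- A win implies $r>a$, by Eq. 5. Eq. 4 then provides an offspring of value at most $(1-\gamma)f(x)$.

Thus $r\le2b$ at all times, and in particular $f(X_t)\le\sigma_t$. After $u$ wins and $v$ halvings, with $u+v=t-1$,

$$\|X_t\|\le f(X_t)\le\sigma_1\min\big((1-\gamma)^u,2^{-v}\big)\le\sigma_1(1-\gamma)^{(t-1)/2}.$$

**Step 3: showing that $k_1\le(1-\varepsilon)\Lambda$ leads to failure.** By the Main Theorem and Lemma 1, we may assume, here and in Step 4, that $k_1\ge cK^d\ln K$ and $k\ge k_1K^d/3$.

Choose $\sigma$ with $k\sigma^{-d}=\mu:=(1-\varepsilon/2)d\ln K$, and let $p_i=\sigma\delta_i$. For large $K$ we have $\sigma\ge3K$, so a ball of radius $r$ inside $B(0,3K)$ has mean $\mu r^d$. Fix a new $\gamma>0$, and put $\rho=1+(2d+4)\gamma$. We take $\gamma$ small enough that

$$(1-\tfrac\varepsilon2)\rho^d\le1-\tfrac\varepsilon4,\qquad(1-\tfrac\varepsilon2)(1-\gamma)^d>1-\tfrac{3\varepsilon}4.$$

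The following four properties hold w.h.p.

- Each open orthant of $B(0,\gamma)$ contains a $p_i$, because $\mu\to\infty$. So $0$ is in the convex hull of these points. Lemma 3 gives indices, with $i_1\ne i_2$, whose partial sums have norm at most $(2d+2)\gamma$.
- Some ball $B(-z,\rho)$ with $K/8<\|z\|<K/4$ is empty. Indeed, there are $\Omega(K^d)$ disjoint such balls, each empty with probability $(1-\mu\rho^d/k)^k\ge\frac12K^{-d(1-\varepsilon/4)}$, and Eq. 2 applies.
- Every ball of radius $K-1$ centered in $B(0,K)$ contains at least $k_1+2$ points. This follows from Chernoff's bound for $O(1)$ reduced balls of mean at least $(1-3\varepsilon/4)\Lambda$.
- Every unit ball centered in $B(0,K)$ contains at most $k_1$ points. This follows from Chernoff's bound for $O(K^d)$ balls of radius $2$, each of mean $O(\ln K)$.

For $x_1\in B(z,\gamma)$, the walk stays within $(2d+3)\gamma$ of $z$. This gives condition (a) of Lemma 2. The second and third properties give (b). The fourth gives (c), since $\|x_1+2^jp_i\|<1$ implies $p_i\in B(-2^{-j}x_1,1)$.

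**Step 4: showing that $\min(k,k_2)\le(1-\varepsilon)(2K)^dk_1$ leads to failure.** Now choose $\sigma$ with $k\sigma^{-d}=(1-\varepsilon/2)k_1$, and let $p_i=\sigma\delta_i$. Fix $x\ne0$. Almost surely, $x$ and the points $x+2^jp_i$, $j\in\mathbb Z$, lie on distinct rays.

W.h.p., for each $j\ge0$, at most $k_1$ of the points $x+2^jp_i$ have norm less than $1$. Indeed, the relevant ball has mean at most $(1-\varepsilon/2)k_1$ for $j=0$, and the union of the balls for $j\ge1$ has mean at most $k_1/3$.

In both cases below, $f(x)=K$, and $f(y)=K\|y\|$ at the offspring with $j\ge0$. So the algorithm halves every step-size $2^j\sigma$ with $j\ge0$. We start it at $x$ with such a step-size, as large as required.

- Suppose $k\le(1-\varepsilon)(2K)^dk_1$. Then $\sigma<2(K-1)$ for large $K$. Take $\|x\|=K$, with $f(y)=\|y\|$ on the ray through $x$ and $f(y)=K\|y\|$ elsewhere. At step-sizes $\sigma/2$ and below, no offspring reaches the unit ball. The step-size is halved forever.
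- Otherwise, $k_2\le(1-\varepsilon)(2K)^dk_1<k$. Take $\|x\|=1$, with $f(y)=\|y\|$ on the rays through the points $x+p_i/2$ and $f(y)=K\|y\|$ elsewhere. At step-size $\sigma/2$, every $i$ with $\|p_i\|<2(K-1)$ succeeds. The number of such $i$ is either $k$, or binomial with mean $(1-\varepsilon/2)(2K-2)^dk_1$. It is therefore at least $k_2$ w.h.p. The step-size then alternates between $\sigma$ and $\sigma/2$.

In both cases the parent never moves. □

### 4.2 Lattice Sampling

On a lattice, a win exhausts all the improvements available at the current step-size. This is a quantitative use of the mechanism of [12].

**Theorem 3:** *Let $d\ge2$, $K\ge2$ and $\beta=\sqrt{d+3}$. Take as mutations the nonzero points of $\mathbb Z^d$ of norm at most $2K\beta$, with $k_1=1$ and $k_2=k+1$. Then $k\le(15K)^d$ and, for all $f\in F_K$ and $\sigma_1\ge\|X_1\|$,*

$$\|X_t\|\le K\beta\,\sigma_1\,2^{-\lfloor(t-1)/2\rfloor}.$$

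*Conversely, all parameters with $k<K^d/3$ fail.*

**Proof:** We show that $f(x)\le K\beta\sigma$ at all times. This holds initially, and wins preserve it.

While it holds, any $y\in x+\sigma\mathbb Z^d$ with $f(y)<f(x)$ satisfies $\|y-x\|<2f(x)\le2K\beta\sigma$, so $y$ is an offspring. A win therefore reaches a minimizer of $f$ on this grid, and the next iteration is a halving.

The grid contains a point whose coordinates are all at most $\sigma/2$ in absolute value. Changing its first coordinate by $\pm\sigma$ gives a second point with that coordinate at most $\sigma$ in absolute value. Both have norm at most $\beta\sigma/2$, so both succeed if $f(x)>K\beta\sigma/2$. Halving thus occurs only when $f(x)\le K\beta\sigma/2$, and it preserves the invariant. At least every second iteration is a halving, which gives the rate.

The unit cubes centered at the mutations lie in a ball of radius $2K\beta+\sqrt d/2\le3.5K\sqrt d$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, so $k\le(15K)^d$. The converse is Lemma 1. □

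### 4.3 Large Dimension

The gap between uniform and lattice sampling also exists when $K$ is a large constant and $d$ grows. By Theorem 3 and the following result, it is then exponential in $d$.

**Theorem 4:** *There is an absolute constant $K_0$ with the following property. For all $d\ge2$, $K\ge K_0$, $k\le(K^2/100)^d$ and all $k_1,k_2$, i.i.d. uniform mutations in $B(0,1)$ fail with probability at least $1-2^{-d}$.*

**Proof:** Implicit constants in this proof are absolute. By Lemma 1, assume $k\ge(k_1+1)K^d/3$. Let $\sigma=8k^{1/d}\ge4K$ and $p_i=\sigma\delta_i$. A ball of radius $r$ inside $B(0,4K)$ has mean $(r/8)^d$. Call $y$ *free* if $K/8\le\|y\|\le K/2$ and $B(-y,2)$ is empty.

**Step 1: showing that every $x$ with $\|x\|\le K/2$ has two free offspring.** Take a $1$-net of this ball with at most $(2K)^d$ points. For a net point $x'$, choose $y_0$ with $\|y_0\|=K/4$ and $\langle y_0,x'\rangle\le0$. Choose $22$-separated points $y_1,\dots,y_M$ in $B(y_0,K/16)$, with $M\ge(K/352)^d$.

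The balls $B(y_l-x',8)$ are disjoint, have mean $1$, and lie in $Q=B(y_0-x',K/8)$. Except with probability $e^{-\Omega(M)}$, at least $M/2$ of them are occupied. Condition on the sample inside $Q$, and select one point $p$ in each occupied ball.

The corresponding balls $B(-x'-p,3)\subset B(-y_l,11)$ are disjoint. They avoid $Q$, because $\|2y_0-x'\|\ge K/2$. Each has conditional mean at most $2(3/8)^d<1/3$. Except with probability $e^{-\Omega(M)}$, at least two of them are empty. For these two choices of $p$, the point $x+p$ is free whenever $\|x-x'\|\le1$.

The total probability of error is at most $(2K)^d\exp(-\Omega((K/352)^d))$. This is at most $4^{-d}$ if $K_0$ is large enough.

**Step 2: starting the walk.** Fix $z$ with $\|z\|=K/4$. The balls $-2^{-j}B(z,2)$, $j\ge0$, are all empty except with probability $\frac43\,4^{-d}$.

Moreover, $B(0,K/3)$ has mean $(K/24)^d$, while

$$k_1+2\le6(K/100)^d\le\tfrac12(K/24)^d.$$

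So it contains at least $k_1+2$ points, except with probability $4^{-d}$ if $K_0$ is large enough.

The three error probabilities sum to less than $2^{-d}$. Outside these events, Step 1 gives an infinite walk from $z$ through free points, with $i_1\ne i_2$. Its translates by vectors of norm less than $1$ satisfy (a), (b) and (c) of Lemma 2. □

### 4.4 Convex Functions

For comparison, standard tools give a much smaller population under convexity. The negative part is the familiar stall of pattern search at a kink [11].

**Proposition 5:** *Fix $d\ge2$, and let the $\delta_i$ be i.i.d. uniform in $B(0,1)$. There is $C=C(d)$ such that, if $k\ge CK^{d-1}\ln K$, suitable $k_1,k_2$ work w.h.p. on the convex members of $F_K$. If $k\le\frac12K^{d-1}\ln K$, then w.h.p. some convex $f\in F_K$ has a point $x\ne0$ from which the algorithm never moves.*

**Proof:** For a class of finite VC-dimension, the relative deviation inequalities [4, Section 5] imply the following. With probability at least $1-1/k$, every set of the class, of mean $m$, contains between $m/2-O(\ln k)$ and $2m+O(\ln k)$ points.

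Apply this to ellipsoids. By John's theorem, a bounded open convex set lies between an ellipsoid and its dilation by $d$. So there is $A=A(d)\ge1$ such that, w.h.p., every open convex $D\subset B(0,1)$ of mean $m$ satisfies

$$m/A-A\ln k\le\#\{i:\delta_i\in D\}\le Am+A\ln k.\tag{8}$$

Take $k_1=\lceil(2^dA^3+A)\ln k\rceil$ and $k_2=k+1$. For a state with $x\ne0$, put

$$S=\{f<f(x)\},\qquad D=\frac{S-x}{\sigma},\qquad w=k\,\frac{\operatorname{vol}D}{\operatorname{vol}B(0,1)}.$$

We maintain the invariant $w\le\bar w:=2^dA(k_1+A\ln k)$. It holds initially if $\sigma_1\ge Kk^{1/d}\|X_1\|$.

The invariant implies $D\subset B(0,1)$. Otherwise, since $0$ is in its closure, $D$ has diameter at least $1$. By Eq. 1, it then contains a ball of radius $1/(2K)$. Convexity gives $w=\Omega(kK^{1-d})$, which exceeds $\bar w$ if $C$ is large enough.

By Eq. 8, a halving implies $w\le2^{-d}\bar w$, so it preserves the invariant. A win does not increase $w$, and it implies $w>2^dA^2\ln k$. In that case Eq. 8 provides an offspring in $S/2$, whose value is at most $f(x)/2$. Finally, $0\in S$ gives $\|x\|\le\sigma$. Counting wins and halvings as before, we get $\|X_t\|\le\sigma_12^{-(t-1)/2}$.

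For the second claim, there are $\Omega(K^{d-1})$ disjoint open circular cones of half-angle $\arcsin(1/K)$. By the angular estimate in Lemma 1, each has mean at most $\frac14\ln K$, so it is empty with probability at least $K^{-1/2}$. By Eq. 2, one of them is empty w.h.p.

Write its axis as $-x$, with $\|x\|=1$. Let $f$ be the gauge of the closed convex hull of $x$ and $B(0,1/K)$. Then $f$ is convex and belongs to $F_K$, and every improving direction at $x$ lies in the empty cone. □

## 5 Discussion and Conclusion

From a large initial step-size, the strategy of [5] needs no assumption on level sets beyond conditioning. With uniform mutations in fixed dimension, the price is a population of $(1+o(1))\,d\,2^dK^{2d}\ln K$. This size is required by the algorithm itself, so no sharper uniform law of large numbers can reduce it. The way in which the sampling is derandomized matters: a lattice halves the exponent, and no symmetric density does.

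### 5.1 Extensions

The Main Theorem uses the symmetry of the law and the absence of rational relations between mutations. It does not cover asymmetric densities, mirrored pairs $\pm\delta_i$, or low-discrepancy sequences. Their optimal populations remain to be determined. So does the exact exponential growth in $d$ for fixed $K$, for which Theorem 4 gives only a lower bound.

### 5.2 Limitations

The bounds are worst-case, and the objective function is chosen after the sample. The functions that prevent convergence may be discontinuous, and the smooth versions depend on the horizon $T$. They are not required to satisfy Eqs. 2–6 of [5]. Uniform bounds on derivatives may allow smaller populations.

The exponent $2d$ is specific to the update rule of Alg. 1, and is not a bound on black-box complexity. Consider instead a strategy that keeps the best of parent and offspring and halves $\sigma$ at every iteration. W.h.p., $O(K^d\ln K)$ uniform mutations meet every ball of radius $1/(4K)$ whose center has norm at most $1/2$. This preserves the inequality $f(x)\le\sigma/2$ and gives linear convergence. The additional factor $K^d$ comes from using the same count both to accept a move and to keep the step-size.
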